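# Tight Bounds for Recoding Relation-Substitutable Context-Free Languages by Finite Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuriyama generalized the $k,l$-substitutable languages by making substitution depend on a recognizable equivalence relation. We determine how far the relation can be simplified when strings are first recoded by a one-way finite transducer. Suppose the longest chain of idempotents in the recognizing semigroup has $n$ members. Then a single recoding replaces the relation by a standard relation with $n$ classes, or by a congruence with $2n-1$ classes. Deterministic context-free examples show that $n$ is optimal for every such semigroup, over a suitable alphabet, and that $2n-1$ is optimal for some such semigroup. Up to recoding, Yoshinaka's hierarchy therefore collapses to the substitutable languages, while Kuriyama's is infinite. No finite semigroup suffices even for all relations with two classes.

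**Keywords.** Context-free languages; Grammatical inference; Substitutability; Finite semigroups; Rational functions.

## 1 Introduction

Substitutability is a basic condition under which context-free languages can be learned from positive data. Clark and Eyraud [3] substitute any two strings that share a context. Yoshinaka [13] does so only when they also share a prefix of length $k$ and a suffix of length $l$. Kuriyama [9] allows any recognizable equivalence relation as the side condition, and proposes to enlarge the learnable class by refining the relation. His learner also fits the later many-sorted framework of [14].

The evidence that finer relations give more concerns languages exactly as they are written. The language $b^*\cup b^*ab^*$ is not $k,l$-substitutable [9]. The revised paper [10] adds nonregular examples, and [11] studies the smallest monoid that a given regular language needs. These results leave open whether the relation does anything that finite-state preprocessing of the examples could not do. A transducer turns every regular language, for instance, into a language of at most one word.

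We answer this question for one-way finite transducers. Call the number of members in a longest chain of idempotents the *height* of a finite semigroup.

- A relation recognized by a semigroup of height $n$ can be replaced, after a recoding that does not depend on the target language, by a standard relation with $n$ classes or a standard congruence with $2n-1$ classes.
- For every semigroup of height $n$, some deterministic context-free target needs $n$ classes. For one such semigroup, some target needs $2n-1$ congruence classes. These bounds hold even if the recoding depends on the target.
- Relations with only two classes can require semigroups of arbitrarily large height, after any recoding.

The upper bound follows the method of Simon's factorization forests [12], in the form of annotations of a word developed in [4, 6]. Height is the regular $\mathcal D$-length that Jecker [8] used for Ramsey bounds; see also the factorization theorem of [7]. Our nested words resemble his extremal words. The last example uses the inability of a finite automaton to notice a rearrangement of a tree, in the spirit of [2].

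## 2 Preliminaries

Alphabets are finite, and $\lambda$ is the empty string. The distribution of $x$ in $L$ is $D_L(x)=\{(u,v)\mid uxv\in L\}$. As in [10], only nonempty strings are compared. Two nonempty strings *conflict* in $L$ if their distributions intersect and are different.

**Relation-Substitutable Languages (Kuriyama).** Let $\sim$ be an equivalence relation on $\Sigma^+$. A language is *$\sim$-substitutable* if no two $\sim$-equivalent strings conflict in it. When $\sim$ has one class, the language is simply *substitutable*. The relation is *recognizable* if it has finitely many classes and all are regular.

A *typing* is a homomorphism $h:\Sigma^+\to S$ into a finite semigroup, and *$h$-substitutable* refers to the congruence $h(x)=h(y)$. Every recognizable $\sim$ is *recognized* by some typing $h$, meaning that $h(x)=h(y)$ implies $x\sim y$. Every $\sim$-substitutable language is then $h$-substitutable.

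**Height and Rank.** Let $S^1$ be $S$ with a new identity $1$, and put $h(\lambda)=1$. Write $s\le_J t$ if $s\in S^1tS^1$. The associated equivalence is $\mathrel J$, and the strict order is $<_J$. Finite semigroups are *stable*: $st\mathrel J t$ implies $t\in S^1st$, and $st\mathrel J s$ implies $s\in stS^1$.

For distinct idempotents, write $e>e'$ if $ee'=e'e=e'$. The *height* of $S$ is the largest $n$ for which $S$ has a chain $e_1>\dots>e_n$. The *rank* $\rho(s)$ of $s\in S^1$ is the largest $k$ such that $s\le_J e_k$ for some chain $e_1>\dots>e_k$ in $S$. It is $0$ if there is no such chain. Clearly $s\le_J t$ implies $\rho(s)\ge\rho(t)$. The next fact is standard; compare [8].

**Fact 1.** (i) If $e>e'$, then $e'<_Je$. (ii) If $e\in S$ is idempotent and $e<_Js$, then $\rho(e)>\rho(s)$.

**Proof.** (i) Otherwise stability gives $e=e't$ for some $t$, and then $e'=e'e=e$.

(ii) This is clear if $\rho(s)=0$. Otherwise take a chain $e_1>\dots>e_k$ witnessing $\rho(s)=k$, and write $e=pe_kq$. The element $e'=e_kqepe_k$ is idempotent, and $pe'q=e$. So $e'\mathrel J e<_Je_k$, and $e_k>e'$ extends the chain. ∎

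A function on strings is *rational* if its graph is accepted by a one-way finite transducer. We use two classical theorems; see [5] or [1, Chapter IV].

**Fact 2.** (i) (Bimachines.) For every total rational function $f:\Sigma^+\to\Delta^*$, there are a homomorphism $\eta$ from $\Sigma^*$ to a finite monoid $M$ and a map $\mathrm{out}:M\times\Sigma\times M\to\Delta^*$ such that
$$f(a_1\cdots a_m)=\prod_{i=1}^m \mathrm{out}\bigl(\eta(a_1\cdots a_{i-1}),\,a_i,\,\eta(a_{i+1}\cdots a_m)\bigr).$$

(ii) (Cross-sections.) If $\pi$ is a homomorphism of free monoids and $R$ is regular, then $\pi$ maps some regular subset of $R$ bijectively onto $\pi(R)$.

## 3 Recoding and Comparison with Yoshinaka's $k,l$-substitutable Class

In this section we state the bounds and compare the classes.

**Definition 3.** A *recoding* is a total rational function $f:\Sigma^+\to\Delta^*$. A language $L\subseteq\Sigma^+$ *recodes to* $K\subseteq\Delta^*$ if $L=f^{-1}(K)$ for some recoding $f$.

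**Definition 4.** Suppose that each letter has a *level* in $\{1,\dots,n\}$. Let $k$ be the highest level occurring in a nonempty string $x$. Put
$$\tau(x)=\begin{cases}\mathbf 1&\text{if }k=1,\\ (k,1)&\text{if }k\ge2\text{ and level }k\text{ occurs once in }x,\\ (k,2)&\text{if }k\ge2\text{ and level }k\text{ occurs more than once in }x.\end{cases}$$
The relation $\approx_n$ is obtained from the congruence of $\tau$ by merging the types $\mathbf 1,(2,1),\dots,(n,1)$ into one class.

The map $\tau$ is a typing into a semigroup $U_n$, in which the factor of higher level prevails and $(k,i)(k,j)=(k,2)$. This semigroup has $2n-1$ elements and height $n$. The relation $\approx_n$ is recognizable and has at most $n$ classes.

**Theorem 5.** Let $h:\Sigma^+\to S$ be a typing, where $S$ has height $n$. There are an alphabet $\Delta$ with levels in $\{1,\dots,n\}$, a recoding $f:\Sigma^+\to\Delta^+$, and a homomorphism $\pi$ with $\pi(f(w))=w$, such that the following holds. For every $h$-substitutable $L\subseteq\Sigma^+$, the language $f(L)$ is $\approx_n$-substitutable, and hence $\tau$-substitutable.

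Since $f$ is injective, $L$ recodes to $f(L)$. In the next theorem $K$ is arbitrary and need not be context-free.

**Theorem 6.** For each $n\ge2$ there are deterministic context-free languages $A_n,B_n,C_n$ with the following properties.

(a) For every finite semigroup $S$ of height $n$, the language $A_n$ is substitutable for a typing into $S$. If $A_n$ recodes to $K$, then $K$ has $n$ pairwise conflicting strings. If moreover $K$ is substitutable for a typing into $T$, then $T$ has height at least $n$.

(b) $B_n$ is substitutable for a typing into $U_n$. If it recodes to a language substitutable for a typing into $T$, then $T$ has at least $2n-1$ elements.

(c) $C_n$ is substitutable for a recognizable relation with two classes. If it recodes to a language substitutable for a typing into $T$, then $T$ has height at least $n$.

Theorems 5 and 6(a) give an exact criterion.

**Corollary 7.** For a finite semigroup $S$ and $n\ge1$, the following are equivalent.

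1. $S$ has height at most $n$.
2. Every $\lambda$-free language substitutable for a typing into $S$ recodes to a language substitutable for a recognizable relation with at most $n$ classes.
3. Every deterministic context-free such language recodes to a language substitutable for some equivalence relation with at most $n$ classes.

**Prefixes and Suffixes.** The $k,l$-substitutable languages are those substitutable for a typing that records short strings, and the prefix and suffix of long ones. Its semigroup satisfies $ete=e$ for every idempotent $e$ [10, Propositions 3.3 and 3.5], so it has height 1. Hence one recoding sends all $k,l$-substitutable languages over $\Sigma$ to substitutable languages. The same holds for typings into finite groups, and for products of the two kinds.

**Symbol Counting with Bound.** The language $A_2$ consists of the nonempty strings $w_0cw_1c\cdots cw_m$ in which each $w_i\in\{a,\bar a\}^*$ has equally many $a$ and $\bar a$. It is substitutable for the relation of [9] that counts $c$ up to a bound, for any bound. By Theorem 6(a), it recodes to no $k,l$-substitutable language. Conversely, $\tau(x)$ is determined by the numbers of letters of levels $2,\dots,n$ in $x$, each counted up to two. So after recoding, intersections of bounded counting relations, each counting a set of letters, can replace every recognizable relation.

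## 4 Lemma of Factorizing Strings with a Finite Semigroup

Fix a typing $h:\Sigma^+\to S$, where $S$ has height $n$. We annotate strings so that the value of $h$ on a factor can be read from its two ends and from $\tau$.

A *token* is a pair consisting of a string in $\Sigma^*$, its *text*, and a level. A *layout* of $w$ is a sequence $\kappa_0t_1\kappa_1\cdots t_m\kappa_m$ with $m\ge0$, where the texts of the tokens $t_i$ concatenate to $w$. The gaps numbered $0,\dots,m$ are *cuts*, and $\kappa_i$ is the *color* of cut $i$. We apply $h$ to tokens through their texts, and $\tau$ through their levels.

**Definition 8.** A set $W\subseteq\Sigma^*$ is *$k$-tame* if there are a finite set of colors, a finite set of tokens of level at most $k$, and a function $\Phi$, such that every $w\in W$ has a layout over these sets with
$$h(t_{i+1}\cdots t_j)=\Phi\bigl(\kappa_i,\ \tau(t_{i+1}\cdots t_j),\ \kappa_j\bigr)\qquad\text{for all }i<j.\tag{1}$$

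A subset of a $k$-tame set is $k$-tame, and a $k$-tame set is $(k+1)$-tame. Finite sets are 1-tame: use one token for $w$, and color both cuts by $h(w)$.

For $W\subseteq\Sigma^+$, let $W^\flat$ be the set of products $w_1\cdots w_m$, with $m\ge0$ and $w_i\in W$, such that
$$h(w_1\cdots w_i)\mathrel J h(w_i)\qquad\text{for every }i.\tag{2}$$

**Lemma 9.** (i) If $W$ and $W'$ are $k$-tame, so is $WW'$. (ii) If $W$ is finite, then $W^\flat$ is 1-tame. (iii) If $W$ is $k$-tame, then $W^\flat$ is $(k+1)$-tame.

**Proof.** (i) Glue two layouts at a common cut. Color each cut by the side or sides to which it belongs, its old colors there, and the $h$-value of the text between it and the common cut. Two cuts on the same side are handled by the old function. For any other pair, multiply the two stored values.

For (ii) and (iii), take a product satisfying (2), and put $p_i=h(w_1\cdots w_i)$. By stability there is $r_i\in S^1$ with $r_ip_i=h(w_i)$. Put $r_{m+1}=1$. Then
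$$h(w_i\cdots w_j)=r_ip_j\qquad(i\le j).$$

(ii) Use the tokens $(w_i,1)$, and color cut $i$ by $(p_i,r_{i+1})$.

(iii) Join layouts of $w_1,\dots,w_m$, placing the token $(\lambda,k+1)$ between consecutive ones. A cut in the layout of $w_i$ splits it as $\alpha\beta$. Add $h(\alpha)$, $h(\beta)$, $p_{i-1}$ and $r_{i+1}$ to its color.

Consider a later cut, splitting $w_j$ as $\alpha'\beta'$. The value of $\tau$ between the cuts tells whether $j-i$ is $0$, $1$, or larger. In the first case the old function applies. In the other two, the required values are $h(\beta)h(\alpha')$ and $h(\beta)r_{i+1}p_{j-1}h(\alpha')$. ∎

**Lemma 10.** $\Sigma^*$ is $n$-tame.

**Proof.** Let $W_k=\{w\mid\rho(h(w))\le k\}$, so that $W_n=\Sigma^*$. We use the following observation.

$(*)$ If $s_1,\dots,s_{|S|+1}\in S$, there are an idempotent $e$ and an index $j$ with $s_1\cdots s_{|S|+1}\le_Je\le_Js_j$.

Indeed, $s_1\cdots s_i=s_1\cdots s_j$ for some $i<j$, and we take for $e$ the idempotent power of $s_{i+1}\cdots s_j$. In particular, $W_0$ is finite. We claim that for $k\ge1$,
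$$W_k\subseteq\bigl((W_{k-1}\Sigma)^\flat\bigr)^{2|S|+1}\,W_{k-1}.\tag{3}$$

Let $w\in W_k$. Repeatedly remove the shortest prefix of rank $k$. This gives $w=v_1\cdots v_mv'$, where each $v_i\in W_{k-1}\Sigma$ has rank $k$, and $v'\in W_{k-1}$. From left to right, group $v_1,\dots,v_m$ into runs satisfying (2), making each run as long as possible.

If a run $x$ is followed by a run $x'$ beginning with $v_i$, maximality gives
$$h(xx')\le_Jh(xv_i)<_Jh(v_i).$$
Suppose there are at least $2|S|+2$ runs. Apply $(*)$ to the first $|S|+1$ disjoint pairs of consecutive runs. We obtain an idempotent $e$ with $h(w)\le_Je<_Jh(v_i)$ for some $i$. By Fact 1, $\rho(h(w))>k$, a contradiction. This proves (3).

By (3) and Lemma 9(i, ii), $W_1$ is 1-tame. By (3), Lemma 9(i, iii) and induction, $W_k$ is $k$-tame for every $k\ge1$. ∎

## 5 Recoding and Learning Algorithm

We now make a transducer choose the layouts.

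**Proof of Theorem 5.** Take the colors, tokens and function $\Phi$ of Lemma 10. Add to the color of each cut:

- the $h$-values of the whole text to its left and of the whole text to its right;
- for each level $k\ge2$, the parity of the number of tokens of level $k$ to its left.

Write a layout as the string of triples $(\kappa_{i-1},t_i,\kappa_i)$. Consider the layouts that have nonempty text, satisfy (1), and carry the correct added information. They form a regular set, because a finite automaton can guess and check a violation. By Fact 2(ii), some regular subset contains exactly one layout of each $w\in\Sigma^+$.

Take a deterministic automaton for this subset. Add a vertex $\vdash$ with copies of the edges leaving the initial state. Then add a vertex $\dashv$ with copies of all edges entering final states. No edge enters $\vdash$ or leaves $\dashv$.

Let $\Delta$ be the set of edges. An edge has the level of its token, and $\pi$ maps it to the text of that token. Let $R\subseteq\Delta^+$ be the set of paths from $\vdash$ to $\dashv$. Then $\pi$ maps $R$ bijectively onto $\Sigma^+$. Its inverse $f$ is rational, and
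$$f(L)=R\cap\pi^{-1}(L).$$

Suppose $X\approx_nY$ and $UXV,UYV\in f(L)$. Then $X$ and $Y$ are paths with the same first vertex and the same last vertex, so $D_R(X)=D_R(Y)$. If $U=V=\lambda$, both strings have only the empty context and do not conflict. Otherwise we show that $h(\pi X)=h(\pi Y)$.

- If $U=\lambda$, this value is stored in the first color of $V$. If $V=\lambda$, it is stored in the last color of $U$.
- If $U,V\ne\lambda$, then $X$ and $Y$ have the same end colors, so by (1) it suffices to show $\tau(X)=\tau(Y)$. This is immediate outside the merged class. In the merged class the end colors determine $\tau$. Its value is $(k,1)$ if $k$ is the highest level at which their parities differ, and $\mathbf 1$ if no parities differ.

Since the identity of $S^1$ is new, $\pi X$ and $\pi Y$ are both empty or both nonempty. They share the context $(\pi U,\pi V)$ in $L$, so $D_L(\pi X)=D_L(\pi Y)$. Together with $D_R(X)=D_R(Y)$, this gives $D_{f(L)}(X)=D_{f(L)}(Y)$. ∎

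For any fixed typing, Kuriyama's learner identifies the nonempty context-free languages substitutable for that typing, with polynomial update time [10, Theorem 3.4]. Theorem 5 shows that only the instances with typing $\tau$ are needed.

**Data:** Strings $w_1,w_2,\dots$

**For** $i=1,2,\dots$ **do**

1. Give $f(w_i)$ to Kuriyama's learner for $\tau$, and let $G_i$ be its hypothesis.
2. Output $G_i$ with every terminal $d$ replaced by $\pi(d)$.

**Proposition 11.** For fixed $h$, this algorithm identifies every nonempty $h$-substitutable context-free $L\subseteq\Sigma^+$ in the limit from positive data, with polynomial update time.

**Proof.** The language $f(L)=R\cap\pi^{-1}(L)$ is context-free and $\tau$-substitutable. A presentation of $L$ is mapped to a presentation of $f(L)$, so the hypotheses $G_i$ converge to a grammar for $f(L)$. Finally, $\pi(f(L))=L$, and $f$ is computable in linear time by Fact 2(i). ∎

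At height 1 the inner learner has no side condition, as in Clark and Eyraud's algorithm. We make no claim about the length of characteristic samples; see [10] for that question.

## 6 Lemmas of Transferring Conflicts

In this section we give conditions under which a conflict survives recoding.

Let $L=f^{-1}(K)$, with $f$ and $\eta$ as in Fact 2(i). Let $g:\Delta^+\to T$ be any typing, and put $g(\lambda)=1\in T^1$. Write $f[u|x|v]$ for the part of $f(uxv)$ produced on the letters of $x$. It depends only on $\eta(u)$, $x$ and $\eta(v)$. Put $g[u|x|v]=g(f[u|x|v])$. Then
$$g[u|xy|v]=g[u|x|yv]\cdot g[ux|y|v].\tag{4}$$

Write $x\equiv y$ if $\eta(x)=\eta(y)$ and $g[u|x|v]=g[u|y|v]$ for all $u,v$. By (4), this is a congruence, and it has finite index. The value $g[u|x|v]$ depends only on the $\equiv$-classes of its three arguments. Fix an integer $\omega\ge1$ such that $x^\omega\equiv x^{2\omega}$ for every $x$.

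A context $(u,v)$ *absorbs* $x$ if $ux\equiv u$ and $xv\equiv v$. By (4), the map $x\mapsto g[u|x|v]$ is a homomorphism on the strings absorbed by $(u,v)$.

A letter $s$ is *counted* if inserting a positive power of $s$ into a string of $L$ never gives a string of $L$. A string is *long* if it contains $s^{3\omega}$ for some counted letter $s$.

**Lemma 12.** (i) If $x$ is long and $uxv\in L$, then $f[u|x|v]\ne\lambda$.

(ii) Let $x,y$ be long. Suppose that
$$u\equiv u',\quad v\equiv v',\quad ux\equiv uy,\quad xv\equiv yv,$$
$$uxv,\ uyv,\ u'xv'\in L,\qquad u'yv'\notin L.$$
Then $f[u|x|v]$ and $f[u|y|v]$ conflict in $K$. In particular, if $K$ is $g$-substitutable, then $g[u|x|v]\ne g[u|y|v]$.

**Proof.** (i) Write $uxv=ws^\omega w'$, where $s^\omega$ is the middle third of a factor $s^{3\omega}$ of $x$. Then $ws^\omega\equiv w$ and $s^\omega w'\equiv w'$. So $f(ws^{2\omega}w')$ is obtained from $f(ws^\omega w')$ by repeating the factor $f[w|s^\omega|w']$. Exactly one of these two images is in $K$, so that factor is nonempty.

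(ii) Let $X=f[u|x|v]$ and $Y=f[u|y|v]$. Both are nonempty by (i). By the four congruences, the images of $uxv$, $uyv$, $u'xv'$ and $u'yv'$ have the forms $UXV$, $UYV$, $U'XV'$ and $U'YV'$. Exactly the first three are in $K$. ∎

Our first two examples add subgroup tests to the word problem of a free group.

**Test Languages.** Take a finite nonempty set $\Gamma$ and a finite directed graph with a base vertex. The edges are the letters, and they are of two kinds.

- At each vertex $p$ there are loops $a_p$ and $\bar a_p$ for every $a\in\Gamma$.
- Every other edge $c$ is a *test*, and carries a subset $\Gamma(c)\subseteq\Gamma$.

Let $\varphi$ be the homomorphism into the free group on $\Gamma$ with $\varphi(a_p)=a$, $\varphi(\bar a_p)=a^{-1}$ and $\varphi(c)=1$. The *test language* consists of the nonempty closed paths $w$ at the base vertex such that $\varphi(w)=1$ and
$$\varphi(u)\in\langle\Gamma(c)\rangle\quad\text{for every prefix }uc\text{ of }w\text{ ending in a test }c.$$
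It is deterministic context-free. The stack holds the reduced form of $\varphi(u)$, and each cell records the generators occurring in or below it. The letters $a_p$ are counted.

Let $\Gamma(x)$ be the intersection of the sets $\Gamma(c)$ over the tests in $x$, or $\Gamma$ if there are none.

**Lemma 13.** In a test language, strings $x,y$ with $\Gamma(x)=\Gamma(y)$ do not conflict.

**Proof.** Let $uxv,uyv\in L$. Then $x$ and $y$ have the same end vertices, and $\varphi(x)=\varphi(y)$. Consider a test $c$ following a prefix $x_0$ of $x$. After a new left context $u'$, it succeeds exactly when
$$\varphi(u')\in\langle\Gamma(c)\rangle\varphi(x_0)^{-1}=\langle\Gamma(c)\rangle\varphi(u).$$
So all tests of $x$ succeed exactly when $\varphi(u')\in\langle\Gamma(x)\rangle\varphi(u)$. The same condition holds for $y$. Replacing $x$ by $y$ affects neither the other tests nor the total value. ∎

Now let the language $L=f^{-1}(K)$ be a test language. The *padding* at $p$ is
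$$z_p=\prod_{a\in\Gamma}a_p^{3\omega}\bar a_p^{3\omega}.$$
A path is *padded* if it is a product of paddings and tests that begins and ends with a padding. Padded paths are long. Every padded closed path at the base vertex is in $L$.

**Lemma 14.** Let $u,x,y,v$ be padded, with $uxv,uyv\in L$, $ux\equiv uy$ and $xv\equiv yv$. If $\Gamma(x)\ne\Gamma(y)$, then $f[u|x|v]$ and $f[u|y|v]$ conflict in $K$.

**Proof.** By symmetry, take $a\in\Gamma(x)\setminus\Gamma(y)$. Form $u'$ by raising the exponent of $a$ by $\omega$ in the last padding of $u$. Form $v'$ by raising the exponent of $\bar a$ by $\omega$ in the first padding of $v$. Then $u'\equiv u$ and $v'\equiv v$.

In $u'xv'$ and $u'yv'$, the tests of $x$ and $y$ see the value $a^\omega$. All other tests see $1$, and the total value is $1$. Hence $u'xv'\in L$ and $u'yv'\notin L$, and Lemma 12 applies. ∎

## 7 Examples of Languages That Admit No Simpler Relation

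We prove the three parts of Theorem 6, with the notation of Section 6.

### 7.1 A language that needs $n$ classes

Let $A_n$ be the test language with one vertex, generators $a_2,\dots,a_n$, and tests $c_2,\dots,c_n$, where $\Gamma(c_k)=\{a_j\mid j>k\}$.

**Proof of Theorem 6(a).** Given a chain $e_1>\dots>e_n$ in $S$, map $c_k$ to $e_k$ and all other letters to $e_1$. The type of $x$ determines $\Gamma(x)$. By Lemma 13, $A_n$ is substitutable for this typing.

Let $A_n=f^{-1}(K)$, and let $g$ be any typing of $\Delta^+$. With $z$ the padding, define
$$y_1=z^\omega,\qquad y_k=(y_{k-1}c_ky_{k-1})^\omega.$$
Then $y_jy_k\equiv y_ky_j\equiv y_k$ for $j\le k$, so $(y_n,y_n)$ absorbs every $y_k$. The sets $\Gamma(y_k)$ are distinct. By Lemma 14, the $n$ strings $f[y_n|y_k|y_n]$ conflict pairwise in $K$.

Their types $E_k=g[y_n|y_k|y_n]$ lie in $T$ and satisfy $E_jE_k=E_kE_j=E_k$ for $j\le k$. If $K$ is $g$-substitutable, they are distinct, and $E_1>\dots>E_n$. ∎

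### 7.2 A language that needs $2n-1$ congruence classes

We split each test into two halves that must alternate. The vertices are the bit vectors $p=(p(2),\dots,p(n))$, and the zero vector is the base. Let
$$\Gamma=\{a_{k,i}\mid 2\le k\le n,\ i\in\{0,1\}\},\qquad\Gamma_k=\{a_{j,i}\in\Gamma\mid j>k\}.$$
For each $p$ and $k$, a test $c_{k,p}$ of level $k$ leaves $p$ and flips bit $k$. It carries the set $\Gamma_k\cup\{a_{k,p(k)}\}$. All loops have level 1. Let $B_n$ be this test language.

**Proof of Theorem 6(b).** For a path $x$ starting at $p$, the set $\Gamma(x)$ is $\Gamma$, $\Gamma_k\cup\{a_{k,p(k)}\}$ or $\Gamma_k$, according as $\tau(x)$ is $\mathbf 1$, $(k,1)$ or $(k,2)$. Strings that share a context start at the same vertex. So $B_n$ is $\tau$-substitutable by Lemma 13.

Let $B_n=f^{-1}(K)$, where $K$ is $g$-substitutable. Put $y_{1,p}=z_p^\omega$. For $k\ge2$, let $q$ be $p$ with bit $k$ flipped, and put
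$$y_{k,p}=\bigl((y_{k-1,p}\,c_{k,p}\,y_{k-1,q})\,(y_{k-1,q}\,c_{k,q}\,y_{k-1,p})\bigr)^\omega.$$

**Claim.** Let $u,v$ be padded, let $uy_{k,p}v\in B_n$, and suppose that $(u,v)$ absorbs $y_{k,p}$. Then $g[u|y_{k,p}|v]$ is the least member of a strict $J$-chain of $2k-1$ elements of $T$.

The theorem follows by taking $k=n$, $p=0$ and $u=v=y_{n,0}$. We prove the claim by induction. For $k=1$ it is Lemma 12(i).

For $k\ge2$, write $y=y_{k,p}=x_1\cdots x_r$, where $r=2\omega$ and the $x_i$ are the inner bracketed factors. Put
$$u_i=ux_1\cdots x_i,\qquad v_i=x_{i+1}\cdots x_rv,\qquad P_i=g[u_{i-1}|x_i|v_i].$$
Then $Y=g[u|y|v]=P_1\cdots P_r$ is idempotent.

*Step 1: $Y<_JP_i$ for every $i$.* Let $t=x_{i+1}\cdots x_r\,y\,x_1\cdots x_i$. The context $(u_i,v_i)$ absorbs $t$. By (4),
$$Z:=g[u_i|t|v_i]=P_{i+1}\cdots P_r\,Y\,P_1\cdots P_i.$$
Thus $Z$ is idempotent, and $Y=Y^3\le_JZ\le_JP_i$.

Suppose $Y\mathrel JP_i$. Then $Z\mathrel JP_i$, and stability gives $P_i\in T^1Z$. Hence $P_i=P_iZ$, that is,
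$$g[u_{i-1}|x_i|v_i]=g[u_{i-1}|x_it|v_i].$$
But $\tau(x_i)=(k,1)$ and $\tau(x_it)=(k,2)$, so $\Gamma(x_i)\ne\Gamma(x_it)$. This contradicts Lemma 14.

*Step 2: finding the upper part of the chain.* For $0<i<r$, let $y'$ be the string $y_{k-1,p}$ or $y_{k-1,q}$ with which $x_i$ ends and $x_{i+1}$ begins. The context $(u_i,v_i)$ absorbs $y'$. By induction, $E_i=g[u_i|y'|v_i]$ is the least member of a strict $J$-chain of $2k-3$ elements. Since $x_iy'\equiv x_i$ and $y'x_{i+1}\equiv x_{i+1}$, equation (4) gives
$$P_iE_i=P_i,\qquad E_iP_{i+1}=P_{i+1}.$$

Suppose $P_{i+1}\mathrel JE_i$ for every $0<i<r$. Stability gives $E_i\in P_{i+1}T^1$, so
$$P_1\cdots P_i=P_1\cdots P_iE_i\in P_1\cdots P_{i+1}T^1.$$
It follows that $P_1\in YT^1$, contrary to Step 1. Hence $E_i>_JP_{i+1}>_JY$ for some $i$, which lengthens the chain by two. ∎

### 7.3 A two-class relation that needs height $n$

We nest binary trees so that a context determines which of several tests matters. Consider the pushdown machine with states $p_k,q_k$ for $1\le k\le n+1$, where $p_1=q_1$, and the following moves. In the first two rows $1\le k\le n$, and in the others $2\le k\le n$.

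| Letter | Level | Move | Stack action |
|---|---|---|---|
| $o_k$ | $k+1$ | $p_{k+1}\to p_k$ | push $\gamma_k$ |
| $\bar o_k$ | $k+1$ | $q_k\to q_{k+1}$ | pop $\gamma_k$ |
| $a_k$ | $k$ | $p_k\to p_k$ | push $\alpha_k$ |
| $b_k$ | $k$ | $q_k\to p_k$ | pop $\alpha_k$, then push $\beta_k$ |
| $d_k$ | $k$ | $q_k\to q_k$ | pop $\beta_k$ |
| $c_k$ | $k$ | $p_k\to p_k$ | none; requires that the stack contain no $\alpha_k$ |

Let $C_n$ be the set of strings leading from $p_{n+1}$ to $q_{n+1}$, with the stack empty at both ends. Between $o_k$ and $\bar o_k$ stands a binary tree, with nodes written $a_k\cdots b_k\cdots d_k$, and $c_k$ may occur only on its rightmost branch. The language is deterministic context-free, since each stack cell can record the symbols in or below it. The letter $a_k$ is counted, because it occurs as often as $b_k$.

Call a string *tested* if it contains $c_k$, where $k$ is the highest level of its letters. Let $\sim$ have two classes, the tested strings and the others. This relation is recognizable.

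**Claim.** $C_n$ is $\sim$-substitutable.

**Proof.** Write stacks from bottom to top. In state $p_k$ or $q_k$, the stack has the form $\gamma_n\nu_n\cdots\gamma_k\nu_k$, where $\nu_j\in\{\alpha_j,\beta_j\}^*$ and $\nu_1=\lambda$. Call $k$ the level of such a stack; the empty stack has level $n+1$. The shortest stack during a move has the level of the letter read. For $b_k$ we include the moment between the pop and the push.

Let $uxv\in C_n$, and let $\sigma$ be the shortest stack while $x$ is read. Then $x$ changes $\sigma\mu$ into $\sigma\mu'$, where $\mu,\mu'$ depend only on $x$. The level $k$ of $\sigma$ is the highest level of a letter of $x$.

After $d_j$ or $\bar o_j$, every possible move begins with a pop. So if one of these letters exposes $\sigma$, it is the last letter of $x$. Consequently, if $\mu$ and $\mu'$ are both nonempty, they begin with $\alpha_k$ and $\beta_k$ respectively. In all cases, $\sigma$ is the longest common prefix of the stacks before and after $x$.

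The stack before $x$ is determined by $u$. The stack after $x$ is determined by $v$, since moves can be undone. Hence if $uyv\in C_n$, then $y$ has the same end states and the same $\sigma,\mu,\mu',k$ as $x$.

Suppose also that $x\sim y$ and $u'xv'\in C_n$. There $x$ works above a stack $\sigma'$ of level $k$. The pushes and pops of $y$ can be performed above $\sigma'$ exactly as above $\sigma$. A letter $c_j$ of $y$ could therefore fail only because $\sigma'$ contains $\alpha_j$. This is impossible for $j<k$. If $y$ contains $c_k$, then so does $x$, and $\sigma'$ contains no $\alpha_k$. Thus $u'yv'\in C_n$. ∎

**Proof of Theorem 6(c).** Let $C_n=f^{-1}(K)$, where $K$ is $g$-substitutable. We construct strings $w_k$ that lead from $p_{k+1}$ to $q_{k+1}$ on any stack of level $k+1$ and leave it unchanged. For $k\ge2$ they will satisfy
$$\rho\bigl(g[u_0|w_k|v_0]\bigr)\ge k\quad\text{whenever }u_0w_kv_0\in C_n,\tag{5}$$
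where the rank is taken in $T$. Since $w_n\in C_n$, this proves the theorem.

Put $w_1=o_1\bar o_1$. For $k\ge2$, let $w=w_{k-1}$ and $N=3\omega$, and omit the subscript $k$ from letters and stack symbols. Define
$$P=a,\quad Q=awb,\quad\bar P=bwd,\quad\bar Q=d,\quad R=P^NQ^N,\quad\bar R=\bar Q^N\bar P^N.$$
At $p_k$, the loops $P$ and $Q$ push $\alpha$ and $\beta$. At $q_k$, the loops $\bar P$ and $\bar Q$ pop them. So
$$z=R^N\,w\,\bar R^{N-1}\,\bar Q^N\bar P^{N-1}\,b\,Q^{N-1}$$
is a long loop at $p_k$ whose net effect is to push $\beta^N$. Put
$$x=z^{2\omega^2},\qquad y=(z^\omega cz^\omega)^\omega,\qquad m=2\omega^2N,\qquad w_k=o\,yyy\,w\,d^{3m}\,\bar o.$$
Both $x$ and $y$ push $\beta^m$. Also $xx\equiv x$ and $xy\equiv yx\equiv yy\equiv y$.

Given $u_0w_kv_0\in C_n$, let $u=u_0\,o\,y$ and $v=y\,w\,d^{3m}\,\bar o\,v_0$. This context absorbs $x$ and $y$, and $uxv,uyv\in C_n$. Form $u'$ by replacing the final $z$ of $u$ by $R^\omega z$. Form $v'$ by replacing the initial $z$ of $v$ by
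$$z'=R^N\,w\,\bar R^N\,\bar Q^{m+N}\,\bar R^{\omega-1}\,\bar Q^N\bar P^{N-1}\,b\,Q^{m+2N-1}.$$

Clearly $R^\omega z\equiv z$. In $z'$, the factor $\bar Q^{m+N}$ is followed by $\bar Q^N$, so it can be deleted without changing the $\equiv$-class. The exponents of $\bar R$ and of the final $Q$ then exceed $N-1\ge\omega$ by multiples of $\omega$. Hence $z'\equiv z$, and so $u'\equiv u$ and $v'\equiv v$.

The string $R^\omega zx$ pushes $(\alpha^N\beta^N)^\omega\beta^{m+N}$. The string $z'$ replaces this by $\beta^{m+2N}$, which is exactly what $zxz$ pushes. Neither string contains $c_k$, so $u'xv'\in C_n$. In $u'yv'$, however, the middle $y$ reads $c_k$ with $\alpha_k$ on the stack, so $u'yv'\notin C_n$.

By Lemma 12, $E=g[u|x|v]$ and $E'=g[u|y|v]$ are distinct idempotents of $T$, and $E>E'$. We have $\rho(E)\ge k-1$. For $k=2$ this holds because $E$ is idempotent. For $k>2$ it follows from (5) for $w_{k-1}$, which is a factor of $x$. Fact 1 now gives $\rho(E')\ge k$. Since $g[u_0|w_k|v_0]\le_JE'$, this proves (5). ∎

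**Remark 15.** The lower bounds use alphabets that grow with $n$. Corollary 7 ranges over all typings into $S$, and does not determine the optimum for one particular typing on a given alphabet. Our proofs also do not cover recoding by two-way transducers.
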